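\documentclass[reqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\bbH{\mathbb H}
\def\F{\mathcal F}
\def\D{\mathcal D}
\def\Err{\mathcal E}
\def\ii{\mathrm i}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{A Local Limit Theorem at the Optimal Scale and Delocalization of Bulk Eigenvectors for Polynomials in Randomly Rotated Matrices}
\author{Claude}
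\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a self-adjoint polynomial $P$ that involves at least two independently rotated $N\times N$ real diagonal matrices. The matrices are uniformly bounded, and their spectral distributions converge weakly, at no specified rate, to laws whose atoms are smaller than an explicit constant depending on $P$. At every point outside a finite set determined by $P$ alone, we prove the local limit theorem for all windows of size $\eta_N\to0$ with $N\eta_N\to\infty$. If $P$ is noncomposite, then with high probability $\|u\|_\infty^2\le C\log N/N$ for all unit eigenvectors with eigenvalue in a compact interval that avoids this finite set and on which the limiting density is positive. No regularity of the subordination functions is assumed. Both conclusions also hold, for arbitrary atoms and also for composite $P$, under the hypotheses of Ho, who reached the scales $N^{-\alpha/12}$, $\alpha<1$.
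\end{abstract}

\tableofcontents

\section{Introduction}

Let $m\ge2$, and let $D_1,\dots,D_m$ be deterministic real diagonal $N\times N$ matrices. Throughout the paper we assume that $\|D_j\|\le K$ for all $N$ and that the eigenvalue distribution of $D_j$ converges weakly to a measure $\mu_j$. Take independent Haar unitary matrices $U_2,\dots,U_m$, put $U_1=1$, and set $A_j=U_jD_jU_j^*$. We fix a self-adjoint polynomial $P$ in $m$ noncommuting indeterminates, each of which occurs in $P$, and write $P_N=P(A_1,\dots,A_m)$. The eigenvalue distribution of $P_N$ tends to the law $\mu_P$ of the same polynomial in free variables. Let $M_\eta(x)$ count the eigenvalues of $P_N$ in $[x-\eta,x+\eta]$. We ask when
\begin{equation}\label{LL}
\frac{M_{\eta_N}(x)}{2N\eta_N}\longrightarrow\rho(x)\qquad\text{in probability},
\end{equation}
where $\rho$ is the density of $\mu_P$.

For $m=2$, Ho \cite{Ho} proved \eqref{LL} with $\eta_N=(N^{-1/12}\log N)^\alpha$, $0<\alpha<1$. He also obtained the bound $N^{-\alpha/12}\log N$ for the squared coordinates of the eigenvectors. He assumed strong convergence of the $D_j$ and a boundary regularity condition on the matrix-valued subordination functions. The validity of this condition in the bulk was left open.

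We attach to $P$ an explicit finite set $\Sigma_P\subset\R$ and an explicit number $\delta_P>0$ (Definition \ref{Sigma}). Suppose that every atom of every $\mu_j$ has mass less than $\delta_P$; atomless laws always qualify. We prove in Theorem \ref{LLT} that $\mu_P$ has a continuous density $\rho$ on $\R\setminus\Sigma_P$, and that
\[
\P\left(\left|\frac{M_\eta(x)}{2N\eta}-\rho(x)\right|>\eps\right)\le C\exp\left(-c\min\{(N\eta)^2,N\}\right)
\]
for fixed $\eps>0$ and all small $\eta$, locally uniformly in $x\notin\Sigma_P$. Thus \eqref{LL} holds whenever
\[
\eta_N\to0\qquad\text{and}\qquad N\eta_N\to\infty.
\]
This range of scales is optimal. Edges and interior zeros of $\rho$ outside $\Sigma_P$ are covered. The matrices $D_j$ may have outliers, and their distributions may converge arbitrarily slowly. For the sum, the anticommutator and the self-adjoint commutator, $\Sigma_P$ is empty.

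Suppose in addition that $P$ is noncomposite, that is, not of the form $q(H)$ for a univariate polynomial $q$ of degree at least two. Let $I\subset\R\setminus\Sigma_P$ be a compact interval on which $\rho>0$. We show that Ho's regularity condition holds at the points of $I$ for a minimal linearization (Corollary \ref{bulk}). We also show that, with high probability, all unit eigenvectors $u$ with eigenvalue in $I$ satisfy
\[
\max_i|u(i)|^2\le C\,\frac{\log N}{N}
\]
(Theorem \ref{Deloc}). The order of this bound cannot be improved in general. Both theorems hold as well under Ho's original hypotheses, with no restriction on the atoms and for composite $P$ too, so they contain his results.

The model $A_1+A_2$ has been studied in detail. After the work of Kargin \cite{Kargin}, Bao, Erd\H os and Schnelli \cite{BES1,BES2,BES3} proved local laws down to the scale $N^{-1+\eps}$ in the regular bulk, with the eigenvector bound $N^{-1+\eps}$, and treated regular edges. Ding and Ji \cite{DJ} studied the multiplicative model. These papers give quantitative error terms, which our compactness arguments do not. For general polynomials, Parraud \cite{Parraud} compared smooth linear statistics with those of an $N$-dependent free model; his error involves several derivatives of the test function.

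For polynomials in Wigner matrices, Erd\H os, Kr\"uger and Nemish \cite{EKN} proved a local law under stability assumptions on the Dyson equation. Guionnet, Huang and Wang \cite{GHW} recently verified stability outside a finite set and proved bulk universality there for noncomposite polynomials. They combine Vol\v ci\v c's free Bertini theorem \cite{Volcic}, the irreducibility of minimal linearizations \cite{HKV}, and Perron--Frobenius theory. Our algebraic input is the same, and Proposition \ref{stable} is also an argument of Perron--Frobenius type. See \cite{Kargin26} for a related algebraic criterion for matrix semicircles. In the Wigner case the solution of the Dyson equation is an algebraic function. For arbitrary $\mu_j$ this is no longer true, and we have no a priori bound on the subordination functions.

Our proof replaces such a bound by a dichotomy. A dimension count shows that, if $x-P$ is irreducible, no component of an approximate null vector of the linearization is an approximate eigenvector of a single $A_j$. Together with the loop equations, this leaves two possibilities. Either the eigenvalue density near $x$ is small on all scales, or the subordination equations have a solution at $x$ whose Cauchy transform has definite imaginary part. Such a solution is always stable.

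Section 2 collects the facts we need on subordination and linearization. In Section 3 we estimate the loop equations, treat regular points, prove the dichotomy, and deduce the main results.

\section{Preliminary}

\subsection{Free Probability}\label{free}

Let $a_1,\dots,a_m$ be free self-adjoint variables with laws $\mu_1,\dots,\mu_m$ in a tracial $W^*$-probability space with trace $\tau$. We write $\tr$ for the normalized trace on $M_N(\C)$. By Voiculescu's theorem \cite{V91},
\[
\E\tr f(A_1,\dots,A_m)\to\tau(f(a_1,\dots,a_m))
\]
for every polynomial $f$. Moreover, if $F(U_2,\dots,U_m)$ is real and $\ell$-Lipschitz in the Hilbert--Schmidt metric, then $\P(|F-\E F|>t)\le2\exp(-cNt^2/\ell^2)$ with an absolute constant $c>0$ \cite{MM}. In particular, the eigenvalue distribution of $P_N$ converges almost surely to the law $\mu_P$ of $P(a_1,\dots,a_m)$.

\subsection{Operator-valued Free Probability}

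Let $\gamma_1,\dots,\gamma_m\in M_n(\C)$ be nonzero Hermitian matrices, and let $\bbH^+=\{b\in M_n(\C):\Im b>0\}$. Whenever the inverses exist, put
\[
G_{\mu_j}(w)=\int(w-t\gamma_j)^{-1}\mu_j(dt),\qquad h_j(w)=G_{\mu_j}(w)^{-1}-w.
\]
Let $\bar t_j$ be the mean of $\mu_j$. Compress multiplication by $t$ on $L^2(\mu_j)$ to the orthogonal complement of the constants, and let $\hat\mu_j$ be the spectral measure of this compression at its cyclic vector $t-\bar t_j$. Then $\supp\hat\mu_j\subset[-K,K]$ and $\#\supp\hat\mu_j=\#\supp\mu_j-1$. If $w-t\gamma_j$ is invertible for all $t\in[-K,K]$, the Schur complement formula gives
\begin{equation}\label{hrep}
h_j(w)=-\bar t_j\gamma_j-\gamma_j\int(w-t\gamma_j)^{-1}\hat\mu_j(dt)\,\gamma_j.
\end{equation}

\begin{theorem}[\cite{V00,BMS}]\label{Sub}
For $b\in\bbH^+$ there are $\Omega_j(b)\in\bbH^+$ such that the conditional expectation of $(b-\sum_i\gamma_i\otimes a_i)^{-1}$ onto $M_n(\C)\otimes W^*(a_j)$ equals $(\Omega_j(b)-\gamma_j\otimes a_j)^{-1}$. The tuple $(\Omega_j(b))_j$ is the only solution in $(\bbH^+)^m$ of
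\begin{equation}\label{system}
w_j=b+\sum_{i\ne j}h_i(w_i),\qquad j=1,\dots,m.
\end{equation}
\end{theorem}

The first assertion is in \cite{V00}. Uniqueness for two summands that are free over $M_n(\C)$ is \cite[Theorem 2.2]{BMS}, and it extends to $m$ summands by induction. Indeed, given a solution, put $b'=b+\sum_{i\ge3}h_i(w_i)\in\bbH^+$. The case of two summands shows that the $h$-transform of $\gamma_1\otimes a_1+\gamma_2\otimes a_2$ at $b'$ is $h_1(w_1)+h_2(w_2)$. So $(b',w_3,\dots,w_m)$ solves the system in which the first two summands are merged. Any other pair can be merged in the same way.

We will also use the map
\[
\Phi_b(w_1,\dots,w_m)=\Big(G_{\mu_j}(w_j)-(m-1)\big(\textstyle\sum_iw_i-b\big)^{-1}\Big)_{j=1}^m,
\]
whose zeros solve \eqref{system}.

\subsection{Linearization}

Let $\F=\C\langle X_1,\dots,X_m\rangle$. A \emph{linearization} of $P$ is an $n\times n$ matrix
\[
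L(z)=\beta(z)-\sum_j\gamma_jX_j=\begin{pmatrix}z-\ell&-u^*\\-u&Q\end{pmatrix},\qquad\beta(z)=ze_1e_1^*-\gamma_0,
\]
where $\gamma_0,\dots,\gamma_m$ are Hermitian, $Q$ is invertible over $\F$, and $P=\ell+u^*Q^{-1}u$. The linearizations in \cite{Ho} have this form. Since every indeterminate occurs in $P$, the matrices $\gamma_1,\dots,\gamma_m$ are nonzero. With the column $v=\binom{1}{Q^{-1}u}$ we have
\begin{equation}\label{Schur}
L(z)v=e_1(z-P),\qquad L(z)^{-1}=v(z-P)^{-1}v^*+\diag(0,Q^{-1}).
\end{equation}
The next lemma is the classical minimal realization \cite{Sch} in Hermitian form; compare \cite{EKN}.

\begin{lemma}\label{minimal}
Write $P=\sum_w\lambda(w)w$ as a sum over words. Let $n(P)-1$ be the rank of the matrix $(\lambda(w^*w'))$ indexed by nonempty words $w,w'$. There is a linearization of size $n(P)$ for which the entries of $v$ are linearly independent and have degree less than $\deg P$.
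\end{lemma}

\begin{proof}
Extend $\lambda$ linearly. On polynomials without constant term, $(f,g)\mapsto\lambda(f^*g)$ is a Hermitian form for which left multiplication by each $X_j$ is symmetric. Its radical contains all words of length at least $\deg P$. Choose coordinates $\pi$ on the quotient by the radical. Then $\lambda(f^*g)=\pi(f)^*J\pi(g)$ and $\pi(X_jf)=T_j\pi(f)$, where $J$ is invertible, $J$ and $JT_j$ are Hermitian, and the $T_j$ are jointly nilpotent.

Let $\ell$ be the affine part of $P$, and put $Q=J(1-\sum_jT_jX_j)$ and $u=J\sum_j\pi(X_j)X_j$. Then $Q$ is invertible over $\F$, and
\[
Q^{-1}u=\sum_{w\ne1}\pi(w)w,\qquad u^*Q^{-1}u=\sum_j\sum_{w\neq1}\lambda(X_jw)X_jw=P-\ell.
\]
The vectors $\pi(w)$ span $\C^{n(P)-1}$, so the entries of $v$ are independent.
\end{proof}

We call this linearization \emph{minimal}. A nonconstant element of $\F$ is \emph{irreducible} if it is not a product of two nonconstant elements. For fixed $x\in\R$ and a subspace $V\subset\C^n$, write $L[V]=\beta(x)V+\sum_{j\ge1}\gamma_jV$. The following is a version of a result of \cite{HKV} that does not require $\beta(x)$ to be invertible.

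\begin{lemma}\label{irr}
Let $L$ be minimal and let $x-P$ be irreducible, where $x\in\R$. Then:
\begin{enumerate}
\item $\dim L[V]>\dim V$ whenever $0<\dim V<n$;
\item $L[\C^n]=\C^n$ and $\bigcap_{j\ge1}\ker\gamma_j=0$;
\item if $S,T\in M_n(\C)$ and $SL(x)=L(x)T$, then $S=T$ is a scalar matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. We first claim that in any factorization $\diag(x-P,1_{n-1})=YZ$ in $M_n(\F)$, one factor is invertible. Let $Y'$ consist of the last $n-1$ rows of $Y$, and $Z'$ of the last $n-1$ columns of $Z$. Since $Y'Z'=1$, we have $\F^n=\ker Y'\oplus Z'\F^{n-1}$. Submodules of free $\F$-modules are free, of unique rank \cite{Cohn}. Hence $\ker Y'$ has a single free generator $w$, and $T=(w\ \ Z')$ is invertible. Now $YT=\diag(f_1,1)$ and $T^{-1}Z=\diag(f_2,1)$ with $f_1f_2=x-P$. This proves the claim.

The claim applies to $L(x)$, which differs from $\diag(x-P,1)$ by invertible factors. If (1) fails, there are constant invertible $S,T$ and square blocks $L_1,L_2$ such that
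\[
SL(x)T=\begin{pmatrix}L_1&0\\ *&L_2\end{pmatrix}=\begin{pmatrix}L_1&0\\ *&1\end{pmatrix}\begin{pmatrix}1&0\\0&L_2\end{pmatrix}.
\]
So $L_1$ or $L_2$ is invertible over $\F$. In the first case, \eqref{Schur} shows that the first entry of $T^{-1}v$ lies in $\F\,(x-P)$. This entry is nonzero and has degree less than $\deg P$, a contradiction. In the second case, take adjoints and use the last entry of $(S^*)^{-1}v$.

Part (2) follows by applying (1) to hyperplanes and to lines. For (3), subtract an eigenvalue of $T$ from both $S$ and $T$, so that $T$ is singular. We have $\ran S=L[\ran T]$ and $\ker S\supset L[\ker T]$. If $T\ne0$, then (1) gives $\dim\ran S+\dim\ker S>n$. Hence $T=0$, and then $S=0$.
\end{proof}

By Bergman's theorem \cite{Bergman}, the centralizer of $P$ in $\F$ is $\C[P_0]$ for some polynomial $P_0$, which is necessarily noncomposite. The centralizer is closed under adjoints, so $P_0^*$ is an affine function of $P_0$. We may therefore take $P_0$ self-adjoint. Then $P=q(P_0)$ for a real polynomial $q$, and every indeterminate occurs in $P_0$. If $P$ is noncomposite, we take $P_0=P$. Vol\v ci\v c \cite[Theorem A]{Volcic} proved that, for noncomposite $P_0$, the polynomial $y-P_0$ is irreducible for all but finitely many $y\in\C$.

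\begin{definition}\label{Sigma}
With $P=q(P_0)$ as above, we put $\delta_P=1/(m\,n(P_0))$ and define the finite set
\[
\Sigma_P=\{q(y):\ y\in\R,\text{ and either $q'(y)=0$ or $y-P_0$ is reducible}\}.
\]
\end{definition}

If the homogeneous part of top degree of $P$ is irreducible, then $\Sigma_P=\emptyset$. This applies to $X_1+X_2$, for which $\delta_P=1/2$. It also applies to $X_1X_2+X_2X_1$ and $\ii(X_1X_2-X_2X_1)$, for which $\delta_P=1/6$.

\section{The Unitarily Invariant Model}

\subsection{Loop Equations for the Sum of $M_n(\C)$-valued Matrices}

Let $L$ be any linearization of $P$, evaluated at $A_1,\dots,A_m$, and let $z=E+\ii\eta$ with $0<\eta\le1$. Constants may depend on $P$, on the sequences $D_j$ and on parameters fixed in a statement, but not on $N$, $z$ or a coordinate index. We use the following notation.
\begin{enumerate}
\item $R_0=(z-P_N)^{-1}$ and $R=L(z)^{-1}$. The $N\times N$ blocks of $R$ are $R^{ab}$. For $1\le i\le N$, we write $\mathbf e_i$ for the $i$th coordinate vector and $R_{ii}=(R^{ab}_{ii})_{a,b}\in M_n(\C)$.
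\item $\nu(S)=(\tr R^{ab}S)_{a,b}$ for $S\in M_N(\C)$. We put $G=\nu(1)$ and $\Xi=(G,\gamma_1\nu(A_1),\dots,\gamma_m\nu(A_m))$.
\item $\alpha=\alpha(z)=-\Im\tr R_0=-\Im(e_1^*Ge_1)=\eta\tr R_0R_0^*$.
\item $|\cdot|$ is the Hilbert--Schmidt norm of an $n\times n$ matrix or of a tuple of such matrices, and $\|\cdot\|$ is the operator norm.
\end{enumerate}
From $L(z)R=1$ and \eqref{Schur} we get
\begin{equation}\label{Ward}
\beta(z)G-\sum_j\gamma_j\nu(A_j)=1,\qquad-\Im R=\eta\,vR_0R_0^*v^*.
\end{equation}
Since $v$ and $Q^{-1}$ are bounded and $R_0$ is normal, it follows that
\begin{equation}\label{norms}
\|R\|\le\frac C\eta,\quad\|R\|_{HS}^2\le\frac{CN(1+|G|)}\eta,\quad\|R^{ab}\mathbf e_i\|^2+\|(R^{ab})^*\mathbf e_i\|^2\le\frac{C(1+|R_{ii}|)}\eta.
\end{equation}
If $|z'-z|\le\eta/2$, then $|z'-\lambda|\ge|z-\lambda|/2$ for real $\lambda$. The identity $R(z')-R(z)=(z-z')vR_0(z')R_0(z)v^*$ and the Cauchy--Schwarz inequality then give
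\begin{equation}\label{step}
|\Xi(z')-\Xi(z)|\le C|G(z)|\frac{|z'-z|}\eta,\qquad\|R_{ii}(z')\|\le2\|R_{ii}(z)\|.
\end{equation}

For $S,T$ commuting with $A_j$, define
\[
Z_j(S,T)=\nu(SA_j)\gamma_j\nu(T)-\nu(S)\gamma_j\nu(TA_j)-\nu(S)\tr T+\nu(T)\tr S.
\]
The loop equations say that $Z_j$ is small; for the scalar sum they go back to \cite{PV}. Having no a priori bound on $G$, we measure $Z_j$ relative to a random size. We need three versions. The first concerns moments: for $l\ge1$, let
\begin{gather*}
\Lambda_l^2=1+|G|^2+\sum_j\sum_{k=0}^{l+1}\big(|\gamma_j\nu(A_j^k)|^2+|\nu(A_j^k)\gamma_j|^2\big),\\
\Err_l=\Lambda_l^{-1}\max_j\max_{0\le k,k'\le l}|Z_j(A_j^k,A_j^{k'})|.
\end{gather*}
For the second, let $\Gamma_j$ be a fixed piecewise smooth cycle whose distance from the spectrum of $D_j$ is bounded below for large $N$. With $S_w=(w-A_j)^{-1}$, let
\[
\Theta_j^2=1+|\Xi|^2+\int_{\Gamma_j}|\nu(S_w)|^2|dw|,\qquad\Err_j^\Gamma=\Theta_j^{-1}\Big(\int_{\Gamma_j}|Z_j(S_w,1)|^2|dw|\Big)^{1/2}.
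\]
The third concerns a single coordinate:
\[
\Err^{(i)}=\frac{|Z_1(N\mathbf e_i\mathbf e_i^*,1)|}{1+|\Xi|^2+|R_{ii}|^2}.
\]

\begin{proposition}\label{loop}
Fix $\delta>0$, $l$ and $\Gamma_j$. For large $N$,
\[
\P(\Err_l>\delta)+\P(\Err_j^\Gamma>\delta)\le Ce^{-c(N\eta)^2},\qquad\P(\Err^{(i)}>\delta)\le Ce^{-cN\eta}.
\]
\end{proposition}

The proof is a recursive moment estimate, a method used for the free sum in \cite{BES2}. That such estimates can avoid logarithmic losses was shown for $\beta$-ensembles in \cite{BMP}; see also \cite{BH}.

\begin{proof}
We may assume $N\eta\ge1$. Conjugating all matrices by $U_j^*$ preserves traces and exchanges the roles of $1$ and $j$. So it suffices to treat $Z_1$.

For skew-Hermitian $X$, let $\D_XF$ be the derivative at $s=0$ of $F(e^{-sX}U_2,\dots,e^{-sX}U_m)$. Extend it complex-linearly in $X$. By invariance of Haar measure, $\E\D_XF=0$. For random $X$ we put $\D_X=\sum_{p,q}X_{pq}\D_{\mathbf e_p\mathbf e_q^*}$. Since $\D_XA_j=-[X,A_j]$ for $j\ge2$,
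\begin{equation}\label{DR}
\D_XR=R\gamma_1[X,A_1]R-[X,R],
\end{equation}
and the same formula holds for $R^*$. Let $S,T$ be deterministic diagonal matrices. By \eqref{DR},
\[
\sum_{p,q}\D_{\mathbf e_p\mathbf e_q^*}(SR^{ab}T)_{pq}=-N^2Z_1(S,T)_{ab}.
\]
Thus, for every smooth $F$,
\begin{equation}\label{IBP}
\E[YF]=\E[\D_XF],\qquad\text{where }Y=Z_1(S,T)_{ab},\quad X=N^{-2}SR^{ab}T.
\end{equation}

Suppose that a smooth function $\Theta\ge1$ and a number $\theta$ satisfy
\begin{equation}\label{hyp}
|\D_XY|,\ |\D_X\bar Y|,\ |\D_X\Theta|\le\theta\Theta^2.
\end{equation}
Take $F=Y^{p-1}\bar Y^p\Theta^{-2p}$ in \eqref{IBP}, where $p\ge1$ is an integer. This gives
\[
\E|Y/\Theta|^{2p}\le2p\theta\big(\E|Y/\Theta|^{2p-2}+\E|Y/\Theta|^{2p-1}\big).
\]
So $s=\|Y/\Theta\|_{L^{2p}}$ satisfies $s^2\le2p\theta(1+s)$, and hence
\begin{equation}\label{moment}
\|Y/\Theta\|_{L^{2p}}\le2\sqrt{p\theta}\qquad\text{if }p\theta\le1/4.
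\end{equation}

We now check \eqref{hyp}. Let $B$ be a uniformly bounded function of one of the $A_j$. By \eqref{DR}, $\D_X\nu(B)$ is the normalized partial trace of $R\gamma_1[X,A_1]RB$, minus that of $[X,R]B$ if $j=1$. When $S,T$ are bounded, \eqref{norms} gives
\[
|\D_X\nu(B)|\le CN^{-1}\|X\|_{HS}\|R\|_{HS}(1+\|R\|)\le\frac{C(1+|G|)}{(N\eta)^2}.
\]
The same bound holds for $\D_X(\nu(B)^*)$. By the product rule, \eqref{hyp} holds with $\theta=C(N\eta)^{-2}$, both for the entries in $\Err_l$ with $\Theta=\Lambda_l$ and for those in $\Err_1^\Gamma$ with $\Theta=\Theta_1$. In the latter case we use $\nu(S_wA_1)=w\nu(S_w)-G$.

For $\Err^{(i)}$ we have $X=N^{-1}\mathbf e_i\mathbf e_i^*R^{ab}$, and we take $\Theta=1+|\Xi|^2+|R_{ii}|^2$. Write $A_1\mathbf e_i=t_i\mathbf e_i$. Then $[X,A_1]=N^{-1}\mathbf e_i\mathbf e_i^*R^{ab}(A_1-t_i)$. By \eqref{DR} and the first and third bounds in \eqref{norms},
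\[
|\D_XR_{ii}|\le\frac{C(1+|R_{ii}|)^2}{N\eta},\qquad|\D_X\Xi|\le\frac{C(1+|R_{ii}|)}{(N\eta)^2},
\]
and likewise for the adjoints. So \eqref{hyp} holds with $\theta=C/(N\eta)$.

In each case, apply Markov's inequality to \eqref{moment} with $p=\lfloor c/\theta\rfloor$ and $c=c(\delta)$ small. For $\Err_1^\Gamma$, first integrate in $w$ using Minkowski's inequality. If $p=0$, the asserted bound is trivial.
\end{proof}

\subsection{Regular Points}

\begin{definition}\label{reg}
A point $x\in\R$ is \emph{regular} for $L$ if there are $\omega=(\omega_1,\dots,\omega_m)\in M_n(\C)^m$ and compact sets $\mathcal K_j\subset\R$ with the following properties.
\begin{enumerate}
\item[A.] Every neighborhood of $\mathcal K_j$ contains the spectrum of $D_j$ for large $N$, and $\omega_j-t\gamma_j$ is invertible for $t\in\mathcal K_j$.
\item[B.] $\Phi_{\beta(x)}(\omega)=0$, and the derivative of $\Phi_{\beta(x)}$ at $\omega$ is invertible.
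\item[C.] $\omega_j=\lim_{\eta\downarrow0}\lim_{y\downarrow0}\Omega_j(\beta(x+\ii\eta)+\ii y)$.
\end{enumerate}
We then write $G_*=G_{\mu_j}(\omega_j)$, which is invertible and independent of $j$, and we put $\Xi_*=(G_*,\omega_1G_*-1,\dots,\omega_mG_*-1)$.
\end{definition}

This is a pointwise form of the condition in \cite{Ho}. For $m=2$, regularity over an interval $I$ in the sense of \cite{Ho}, together with the standing assumption of strong convergence made there, implies that every $x\in I$ is regular with $\mathcal K_j=\supp\mu_j$.

\begin{proposition}\label{regular}
Let $x$ be regular. For every $\eps>0$ there are $\delta_0,B,c,C>0$ such that, for $|z-x|\le\delta_0$ and all $i$,
\[
\P(|\Xi(z)-\Xi_*|>\eps)\le Ce^{-c(N\eta)^2},\qquad\P(\|R_{ii}(z)\|>B)\le Ce^{-cN\eta}.
\]
\end{proposition}

\begin{proof}
We may assume that $N$ is large and $N\eta\ge1$. Choose a bounded open neighborhood $O_j\subset\C$ of $\mathcal K_j$ on whose closure $\omega_j-w\gamma_j$ is invertible. Choose a cycle $\Gamma_j$ in $O_j\setminus\mathcal K_j$ with winding number $1$ on $\mathcal K_j$ and $0$ outside $O_j$.

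\emph{Step 1: stability.} Suppose that $|\Xi(z)-\Xi_*|\le\eps_0$, where $\eps_0$ is a small constant. As in \cite{Kargin,Ho}, we introduce approximate subordination functions
\[
\omega_j^N=(1+\gamma_j\nu(A_j))G^{-1}.
\]
They lie within $C\eps_0$ of $\omega_j$. By \eqref{Ward}, $\sum_j\omega_j^N=\beta(z)+(m-1)G^{-1}$. The definition of $Z_j$ gives
\begin{equation}\label{contour}
\nu(S_w)=\big(\tr S_w-G\gamma_j-Z_j(S_w,1)G^{-1}\big)(\omega_j^N-w\gamma_j)^{-1},\qquad w\in\Gamma_j.
\end{equation}
Suppose also that $|z-x|\le2\delta$ and $\Err_j^\Gamma(z)\le\delta$ for all $j$. Then \eqref{contour} implies $\Theta_j\le C+C\delta\Theta_j$, so $\Theta_j\le2C$ if $\delta$ is small. Integrating \eqref{contour} over $\Gamma_j$, we obtain
\[
G=\frac1N\sum_{i}\big(\omega_j^N-(D_j)_{ii}\gamma_j\big)^{-1}+O(\delta)=G_{\mu_j}(\omega_j^N)+O(\delta)+o(1).
\]
The term $o(1)$ comes from weak convergence, and it is uniform in $\omega_j^N$ by equicontinuity. Hence $\Phi_{\beta(x)}(\omega^N)=O(\delta)+o(1)$. If $\eps_0$ is small, condition B gives $\omega^N-\omega=O(\delta)+o(1)$, and the same bound follows for $\Xi-\Xi_*$.

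We may assume $\eps\le\eps_0/2$. We have shown that, for a suitable $\delta$, large $N$ and $|z-x|\le2\delta$,
\begin{equation}\label{improve}
|\Xi(z)-\Xi_*|\le\eps_0\ \text{ and }\ \max_j\Err_j^\Gamma(z)\le\delta\quad\Longrightarrow\quad|\Xi(z)-\Xi_*|\le\eps.
\end{equation}

\emph{Step 2: descent.} Let $\Xi^\infty(z)$ be the analogue of $\Xi(z)$ for the free variables. By Theorem \ref{Sub} and conditions A and C, $\Xi^\infty(x+\ii\eta)\to\Xi_*$ as $\eta\downarrow0$. Fix $\eta_1\le\delta$ with $|\Xi^\infty(x+\ii\eta_1)-\Xi_*|\le\eps/2$. At this fixed point the resolvent is uniformly approximable by polynomials, and $\Xi$ is $CN^{-1/2}$-Lipschitz. By Section \ref{free}, $|\Xi(x+\ii\eta_1)-\Xi_*|\le\eps$ with probability at least $1-Ce^{-cN^2}$.

By \eqref{step}, there is $\theta\in(0,1/4)$ such that $|\Xi(z)-\Xi_*|\le\eps$ and $|z'-z|\le2\theta\Im z$ imply $|\Xi(z')-\Xi_*|\le\eps_0$. Let $|z-x|\le\theta\eta_1$. Move from $x+\ii\eta_1$ down to $z$ through those points $E+\ii(1+\theta)^k\eta$, $k\ge0$, whose height is at most $\eta_1$. Apply \eqref{improve} at each of them. By Proposition \ref{loop}, the probability of failure is at most
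\[
Ce^{-cN^2}+C\sum_{k\ge0}e^{-c(1+\theta)^{2k}(N\eta)^2}\le C'e^{-c(N\eta)^2}.
\]

\emph{Step 3: diagonal entries.} We have
\[
Z_1(N\mathbf e_i\mathbf e_i^*,1)=\big(1-R_{ii}(\omega_1^N-t_i\gamma_1)\big)G.
\]
When $|\Xi-\Xi_*|\le\eps$, the norms of $G^{-1}$ and $(\omega_1^N-t_i\gamma_1)^{-1}$ are at most a constant $B_0$. Put $\delta_0=\theta\eta_1/2$. Choose $B\ge2B_0$ so that $\|R\|\le B$ at all heights at least $\delta_0/2$.

Suppose that $\|R_{ii}(E+2\ii\eta)\|\le B$ and $|\Xi(z)-\Xi_*|\le\eps$. By \eqref{step}, $\|R_{ii}(z)\|\le2B$, so the denominator of $\Err^{(i)}(z)$ is bounded. If $\Err^{(i)}(z)$ is below a suitable constant, then $\|Z_1(N\mathbf e_i\mathbf e_i^*,1)\|\le1/B_0$. The displayed identity now gives $\|R_{ii}(z)\|\le2B_0\le B$. Induct downward over the heights $2^k\eta\le\delta_0$. By Step 2 and Proposition \ref{loop}, the total probability of failure is at most $C\sum_{k\ge0}e^{-c2^kN\eta}\le C'e^{-cN\eta}$.
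\end{proof}

\subsection{Irreducible Points}\label{irrsec}

In this subsection $x\in\R$ is fixed, $x-P$ is irreducible, and $L$ is the minimal linearization, of size $n$. We assume that every atom of every $\mu_j$ has mass less than $1/(mn)$. For a column $\psi$ of $n$ vectors and $\xi\in\C^n$, we write $\xi^*\psi=\sum_a\bar\xi_a\psi_a$.

\begin{lemma}\label{gap}
There is $\kappa>0$ such that, with probability at least $1-Ce^{-N}$,
\begin{equation}\label{gapineq}
\|L(x)\psi\|^2+\|(A_j-t)\xi^*\psi\|^2\ge\kappa\|\psi\|^2
\end{equation}
for all $\psi\in(\C^N)^n$, all $j$, all $t\in[-K,K]$ and all unit vectors $\xi\in\C^n$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the universal unital $C^*$-algebra generated by self-adjoint elements $X_1,\dots,X_m$ of norm at most $K$. On the compact state space of $M_n(\mathcal A)$, consider the continuous nonnegative function
\[
\varphi\longmapsto\min_{j,t,\xi}\varphi\big(L(x)^2+\xi\xi^*\otimes(X_j-t)^2\big).
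\]
Each unit vector in $(\C^N)^n$ defines a state through $X_j\mapsto A_j$. We will show that every zero $\varphi$ of this function has a neighborhood which, for large $N$ and with probability at least $1-e^{-N}$, contains no such vector state. The lemma then follows by covering the zero set with finitely many of these neighborhoods.

By the GNS construction, $\varphi$ comes from a representation of $\mathcal A$ on a Hilbert space $\mathcal H$ and a unit vector $\psi\in\mathcal H^n$. It satisfies $L(x)\psi=0$ and $(X_{j_0}-t)\xi^*\psi=0$ for some $j_0,t,\xi$. Let
\[
W=\operatorname{span}\{\psi_a\},\qquad W'=W+\sum_jX_jW,\qquad k=\dim W,\qquad r=\dim W'.
\]

\emph{Step 1: $r\le mk-1$.} We must show that the surjection $W^{m+1}\to W'$, $(w_0,\dots,w_m)\mapsto w_0-\sum_jX_jw_j$, has a kernel of dimension at least $k+1$. For each $\zeta\in\C^n$ the kernel contains
\[
(\zeta^*\beta(x)\psi,\ \zeta^*\gamma_1\psi,\ \dots,\ \zeta^*\gamma_m\psi).
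\]
Let $V=\{\zeta:\zeta^*\psi=0\}^\perp$, which has dimension $k$. The displayed tuple vanishes exactly when $\zeta\perp L[V]$, so these tuples form a space of dimension $\dim L[V]$. If $k<n$, Lemma \ref{irr} gives the claim.

If $k=n$, this space has dimension $n$, and the relation $(X_{j_0}-t)\xi^*\psi=0$ supplies a kernel element outside it. Otherwise some $\zeta\ne0$ would satisfy $\beta(x)\zeta=t\xi$, $\gamma_{j_0}\zeta=\xi$ and $\gamma_j\zeta=0$ for $j\ne j_0$. For $n\ge2$ this contradicts Lemma \ref{irr}(1). For $n=1$ it is impossible because $m\ge2$ and all $\gamma_j$ are nonzero.

\emph{Step 2: parametrizing $W'$.} Fix $j$. The map $\C[s]\otimes W'\to\mathcal H$, $p\otimes w\mapsto p(X_j)w$, annihilates $s\otimes w-1\otimes X_jw$ for $w\in W$. These relations form an $r\times k$ matrix of rank $k$ with entries of degree at most one. By the Smith normal form, the quotient module is the sum of a free module of rank $r-k$ and a torsion module of complex dimension at most $k$. The image of the torsion part is a finite-dimensional invariant subspace of the self-adjoint operator $X_j$, so it is spanned by eigenvectors. Hence a fixed orthonormal basis $w_1,\dots,w_r$ of $W'$ can be written as
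\begin{equation}\label{param}
w_b=\sum_{i=1}^{r-k}p_{bi}(X_j)u_i+\sum_{i=1}^{k'}\lambda_{bi}f_i,\qquad X_jf_i=s_if_i,\qquad k'\le k.
\end{equation}
The data on the right depend on $j$, and all the vectors belong to $\sum_a\F\psi_a$.

By weak convergence and the assumption on atoms, there are $\theta,\delta>0$ such that, for large $N$, each interval $[s_i-\delta,s_i+\delta]$ contains at most $(1-\theta)N/(mn)$ eigenvalues of $D_j$. Let $E_j\subset(\C^N)^r$ be the space of tuples given by the first formula in \eqref{param} with $D_j$ in place of $X_j$. Here $u_i\in\C^N$ is arbitrary, and $f_i$ ranges over the spectral subspace of $D_j$ for $[s_i-\delta,s_i+\delta]$. By Step 1,
\begin{equation}\label{dim}
\sum_j\dim E_j\le\big(m(r-k)+1-\theta\big)N\le\big((m-1)r-\theta\big)N.
\end{equation}

\emph{Step 3: a net argument.} Fix a small $\eps>0$. The orthonormality of the $w_b$ and the relations \eqref{param} are conditions on finitely many values of $\varphi$. If the state of $\psi'\in(\C^N)^n$ is close enough to $\varphi$, then the same polynomial expressions in $\psi'$ satisfy these conditions with arbitrarily small errors. For a small enough neighborhood of $\varphi$, independent of $N$, we thus obtain an orthonormal $r$-frame in $\C^N$ that lies within $\eps$ of $U_jE_j$ for every $j$.

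By comparing volumes in $E_j$, the set of frames within $\eps$ of $E_j$ has a $4\eps$-net consisting of at most $(C/\eps)^{2\dim E_j}$ frames, where $C=C(r)$. So there are net points $F_j$ with $\|F_1-U_jF_j\|_{HS}\le8\eps$ for $j\ge2$. Given its predecessors, the $b$th column of $U_jF_j$ is uniform on the unit sphere of a space of complex dimension $N-b+1$. It lies within $8\eps$ of a prescribed unit vector with probability at most $(8\eps)^{2(N-b)}$. By independence and \eqref{dim}, the event in question has probability at most
\[
(C/\eps)^{2((m-1)r-\theta)N}(8\eps)^{2(m-1)r(N-r)}.
\]
This is at most $e^{-N}$ if $\eps$ is small and $N$ is large.
\end{proof}

\begin{definition}
A \emph{positive solution} at $x$ is a tuple $\omega\in M_n(\C)^m$ such that $\Im\omega_j\ge0$, the matrix $\omega_j-t\gamma_j$ is invertible for all $t\in\R$, $\Phi_{\beta(x)}(\omega)=0$, and $\Im G_{\mu_j}(\omega_j)$ is negative definite.
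\end{definition}

\begin{proposition}\label{dichotomy}
Suppose that there is no positive solution at $x$. Then for every $\eps>0$ there are $\delta,c,C>0$ such that
\[
\P(\alpha(z)>\eps)\le Ce^{-c(N\eta)^2}+Ce^{-N}\qquad\text{for }|z-x|\le\delta.
\]
\end{proposition}

\begin{proof}
By Proposition \ref{loop} and Lemma \ref{gap}, it suffices to find $\delta>0$ with the following deterministic property: if $N\ge1/\delta$, $|z-x|\le\delta$, \eqref{gapineq} holds, and $\Err_l(z)\le\delta$ for all $l\le1/\delta$, then $\alpha(z)\le\eps$. Suppose there is no such $\delta$. Then there is a sequence of realizations satisfying \eqref{gapineq} along which
\[
N\to\infty,\qquad z\to x,\qquad\alpha>\eps,\qquad\Err_l\to0\ \text{ for every }l.
\]
Passing to subsequences as needed, we will construct a positive solution.

\emph{Step 1: the imaginary parts.} Put $\psi=(\eta/\alpha)^{1/2}vR_0$, a column of $n$ matrices. Define positive $M_n(\C)$-valued measures $\sigma_j^N$ on $[-K,K]$ by
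\[
\int f\,d\sigma_j^N=\big(\tr f(A_j)\psi_a\psi_b^*\big)_{a,b}=-\alpha^{-1}\Im\nu(f(A_j)),\qquad f\text{ real}.
\]
Their masses are bounded, so we may assume that $\sigma_j^N\to\sigma_j$ weakly. We have $\tr\psi_1\psi_1^*=1$. By \eqref{Schur},
\[
N^{-1/2}\|L(x)\psi\|_{HS}\le(\eta/\alpha)^{1/2}+|z-x|\to0.
\]
Averaging \eqref{gapineq} over the $N$ columns of $\psi$ gives $\int(s-t)^2\,\xi^*\sigma_j(ds)\xi\ge\kappa$ for unit $\xi$ and $t\in[-K,K]$.

From now on we drop the index $j$ when it is fixed. Call $f\in\C^n[s]$ \emph{null} if $\int f^*\,d\sigma\,f=0$. The null polynomials form a $\C[s]$-module. By the last inequality, $(s-t)\xi$ is not null for any $t\in\C$ and $\xi\ne0$. In particular, no nonzero constant is null, so $\sigma(\R)>0$. We will use the following consequence.
\begin{quote}
$(*)$ Let $l\ge n$ and $\xi_0,\dots,\xi_l\in\C^n$. If $s\xi_k-\xi_{k+1}$ is null for all $k<l$, then all $\xi_k$ vanish.
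\end{quote}
Indeed, $s^k\xi_0-\xi_k$ is null. Since the $\xi_k$ are linearly dependent, $p(s)\xi_0$ is null for some nonzero $p$ of degree at most $n$. Take $p$ of least degree. If $p=(s-t)p_1$, then $p_1(s)\xi_0$ differs by a null polynomial from a constant vector $\xi$, and $(s-t)\xi$ is null. So $\xi=0$, contrary to minimality. Hence $p$ is constant. Thus $\xi_0=0$, and all $\xi_k$ are null and therefore zero.

\emph{Step 2: $\Lambda_l$ is bounded for each $l\ge n$.} Write $G_k=\nu(A^k)$, $m_k=\tr A^k$ and $u_k(s)=\gamma(sG_k-G_{k+1})$. For $k,p\le l$ we have
\begin{equation}\label{Zkp}
Z_{kp}:=G_{k+1}\gamma G_p-G_k\gamma G_{p+1}-m_pG_k+m_kG_p=o(\Lambda_l).
\end{equation}
Using $G_k-G_k^*=-2\ii\alpha\int s^kd\sigma^N$, we find
\begin{equation}\label{linear}
\frac{Z_{kp}+Z_{pk}^*}{-2\ii\alpha}=\int s^k\,d\sigma^N\,u_p-\int u_k^*\,d\sigma^N\,s^p+\int(m_ks^p-m_ps^k)\,d\sigma^N.
\end{equation}
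Suppose that $\Lambda_l\to\infty$. Let $Y_k=\lim\gamma G_k/\Lambda_l$ for $k\le l+1$, and let $w_k(s)=sY_k-Y_{k+1}$. Multiply \eqref{Zkp} on the left by $\gamma/\Lambda_l^2$, and divide \eqref{linear} by $\Lambda_l$. Since $\alpha>\eps$, the limits are
\[
Y_{k+1}Y_p=Y_kY_{p+1},\qquad\int s^k\,d\sigma\,w_p=\int w_k^*\,d\sigma\,s^p\qquad(k,p\le l).
\]
The first identity gives $w_1Y_k=w_0Y_{k+1}$. The second, with $p=1$ and $p=0$, then gives
\[
\int w_k^*\,d\sigma\,w_k=\int s^k\,d\sigma\,(w_1Y_k-w_0Y_{k+1})=0.
\]
Applying $(*)$ to each column, we conclude that all $Y_k$ vanish. This holds for every $j$. Since $\bigcap_j\ker\gamma_j=0$, it follows that $G=o(\Lambda_l)$, and so $\alpha=o(\Lambda_l)$. Then also $G_k\gamma=(\gamma G_k)^*+O(\alpha)=o(\Lambda_l)$. This contradicts the definition of $\Lambda_l$.

\emph{Step 3: the limiting equations.} Now $G$ and $\alpha$ are bounded, and all $Z_{kp}$ tend to $0$. Each product $G_k\gamma G_p=(G_k\gamma)\gamma^+(\gamma G_p)$ is bounded, where $\gamma^+$ is the pseudoinverse. So the equation for $Z_{k0}$ shows that $G_k$ is bounded. Pass to a diagonal subsequence and keep the same letters for the limits. Then $m_k=\int s^kd\mu$ and $Z_{kp}=0$. Also $\Im G=-\alpha\sigma(\R)<0$, so $G$ is invertible.

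Since $Z_{00}=0$, we may define $\omega=(1+\gamma G_1)G^{-1}=G^{-1}(1+G_1\gamma)$. The equations $Z_{k0}=Z_{0k}=0$ become
\begin{equation}\label{rec}
G_k\omega-G_{k+1}\gamma=m_k=\omega G_k-\gamma G_{k+1}.
\end{equation}
Put $y=\Im\omega$, and take imaginary parts in
\[
\omega^*(G_k\omega-G_{k+1}\gamma)-\gamma(G_{k+1}\omega-G_{k+2}\gamma)=m_k\omega^*-m_{k+1}\gamma.
\]
Since $k$ is arbitrary, we obtain the identity of measures
\begin{equation}\label{meas}
\alpha\,(\omega-s\gamma)^*\sigma(ds)(\omega-s\gamma)=y\,\mu(ds).
\end{equation}
Hence $y\ge0$, and $(\omega-s\gamma)\xi$ is null whenever $\xi^*y\xi=0$.

Suppose that $(\omega-t\gamma)\xi=0$ for a real $t$. Then $\xi^*y\xi=0$, so $(t-s)\gamma\xi$ is null. Thus $\gamma\xi=0=\omega\xi$, and \eqref{rec} with $k=0$ gives $\xi=0$. Therefore $g(s)=(\omega-s\gamma)^{-1}$ exists for all real $s$. By \eqref{meas}, $\alpha\,d\sigma=g^*yg\,d\mu=-\Im g\,d\mu$.

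It follows that the matrices $H_k=G_k-\int s^kg\,d\mu$ are Hermitian. By \eqref{rec}, $\omega H_k=\gamma H_{k+1}$ and $H_k\omega=H_{k+1}\gamma$. Comparing the first identity with the adjoint of the second gives $yH_k=0$. So the columns of $(\omega-s\gamma)H_k=\gamma H_{k+1}-s\gamma H_k$ are null. By $(*)$, $\gamma H_k=0$ for all $k$. Then $\omega H_0=0$, and $H_0=0$ because $\omega$ is invertible.

We have shown that $G=G_{\mu_j}(\omega_j)$ for every $j$. Finally, \eqref{Ward} gives $\sum_j\omega_j=\beta(x)+(m-1)G^{-1}$. So $(\omega_j)_j$ is a positive solution, a contradiction.
\end{proof}

\begin{proposition}\label{stable}
If there is a positive solution $\omega$ at $x$, then $x$ is regular with $\mathcal K_j=[-K,K]$. Moreover, the functions $\Omega_j$ extend analytically to a neighborhood of $\beta(x)$.
\end{proposition}

\begin{proof}
Condition A is clear. Write $g_j(t)=(\omega_j-t\gamma_j)^{-1}$, $G=G_{\mu_j}(\omega_j)$ and $y_j=\Im\omega_j$. Then $-\Im g_j=g_jy_jg_j^*=g_j^*y_jg_j$.

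Let $(b_j)_j$ be in the kernel of the derivative of $\Phi_{\beta(x)}$, and put $b=\sum_jb_j/(m-1)$. Then $\int g_jb_jg_j\,d\mu_j=GbG$. So the derivative of $h_j$ sends $b_j$ to $b-b_j$, and $\sum_{i\neq j}(b-b_i)=b_j$. By \eqref{hrep} and \eqref{system},
\begin{equation}\label{fixed}
b_j=\sum_{i\ne j}\gamma_i\int g_ib_ig_i\,d\hat\mu_i\,\gamma_i,\qquad y_j=\sum_{i\ne j}\gamma_i\int(-\Im g_i)\,d\hat\mu_i\,\gamma_i.
\end{equation}
For a matrix $S$, write $\tilde S=S^*\oplus S$. For $\lambda\ge0$, define
\[
\Pi_j=\begin{pmatrix}y_j&\lambda b_j\\\lambda b_j^*&y_j\end{pmatrix},\qquad\hat\Pi_j=\int\tilde g_j^*\Pi_j\tilde g_j\,d\hat\mu_j.
\]
By \eqref{fixed} and the preceding identities,
\begin{equation}\label{Pi}
\Pi_j=\sum_{i\ne j}\tilde\gamma_i\hat\Pi_i\tilde\gamma_i,\qquad\int\tilde g_j^*\Pi_j\tilde g_j\,d\mu_j=\begin{pmatrix}-\Im G&\lambda GbG\\\lambda(GbG)^*&-\Im G\end{pmatrix}=:\Pi.
\end{equation}
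The supports of $\mu_j$ and $\hat\mu_j$ contain at least $2n$ points, by the assumption on atoms. The entries of $\tilde g_j(t)$ have a common denominator and numerators of degree less than $2n$. So whenever all $\Pi_j\ge0$, we have for every $j$
\begin{equation}\label{kernel}
V:=\ker\Pi=\ker\hat\Pi_j=\{\xi:\ \Pi_j\tilde g_j(t)\xi=0\text{ for all }t\in\R\}.
\end{equation}
Taking $\lambda=0$ shows that
\begin{equation}\label{hatpos}
-\Im\int g_j\,d\hat\mu_j>0.
\end{equation}

Suppose that some $b_j\ne0$. Then there is a largest $\lambda\ge0$ for which all $\Pi_j\ge0$; fix this value. If $V=0$, the $\hat\Pi_j$ stay positive definite when $\lambda$ is slightly increased, and \eqref{Pi} contradicts maximality. So $V\ne0$.

The identity $(t-s)\tilde g_j(t)\tilde\gamma_j\tilde g_j(s)=\tilde g_j(t)-\tilde g_j(s)$ and \eqref{kernel} show that $\tilde\gamma_j\tilde g_j(s)V\subset V$ for all real $s$. Hence $V$ is invariant under $\tilde\gamma_j\tilde G$ and under $\tilde\omega_j\tilde G=1+\int s\,\tilde\gamma_j\tilde g_j(s)\,\mu_j(ds)$. It is therefore invariant under $\tilde\beta(x)\tilde G=\sum_j\tilde\omega_j\tilde G-(m-1)$. Thus every coefficient of $L(x)\oplus L(x)$ maps $\tilde GV$ into $V$.

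Since $\Im G<0$, the space $V$ meets both summands of $\C^n\oplus\C^n$ trivially. Its first projection $V_1$ is therefore nonzero, and $L[G^*V_1]\subset V_1$. By Lemma \ref{irr}(1), $V_1=\C^n$. So $V$ is the graph of an invertible matrix $S$, and $\tilde GV$ is the graph of $T=GS(G^*)^{-1}$. The inclusion found above says that $L(x)T=SL(x)$. By Lemma \ref{irr}(3), $S=T$ is a nonzero scalar. Hence $G=G^*$, a contradiction. This proves condition B.

By the implicit function theorem, $\Phi_{\beta'}(w)=0$ has an analytic solution $w(\beta')$ near $\omega$ for $\beta'$ near $\beta(x)$. The inequality \eqref{hatpos} persists for this solution. So \eqref{hrep} and \eqref{system} give $\Im w_j(\beta')\ge\Im\beta'$. By Theorem \ref{Sub}, $w_j(\beta')=\Omega_j(\beta')$ when $\Im\beta'>0$. This proves condition C and the last assertion.
\end{proof}

\subsection{Main Results}

\subsubsection{A Local Limit Theorem for Polynomials}

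We recall the standing assumptions. The matrices $D_j$ are uniformly bounded, their eigenvalue distributions converge weakly to $\mu_j$, and each of the $m\ge2$ indeterminates occurs in $P=P^*$.

\begin{theorem}\label{LLT}
Let $I$ be a compact interval. Assume one of the following:
\begin{enumerate}
\item[(i)] every atom of every $\mu_j$ has mass less than $\delta_P$, and $I\cap\Sigma_P=\emptyset$;
\item[(ii)] every point of $I$ is regular for some linearization of $P$.
\end{enumerate}
Then the distribution function of $\mu_P$ has a derivative $\rho(x)$ at each $x\in I$, and $\rho$ is continuous on $I$. For every $\eps>0$ there are $\eta_0,c,C>0$ such that
\begin{equation}\label{main}
\P\left(\left|\frac{M_\eta(x)}{2N\eta}-\rho(x)\right|>\eps\right)\le C\exp\left(-c\min\{(N\eta)^2,N\}\right)
\end{equation}
for all $N$, all $x\in I$ and all $0<\eta\le\eta_0$.

In particular, if $\eta_N\to0$ and $N\eta_N\to\infty$, then $M_{\eta_N}(x)/(2N\eta_N)\to\rho(x)$ in probability for every $x\in I$. If also $N\eta_N/\sqrt{\log N}\to\infty$, then almost surely the convergence is uniform on $I$.
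\end{theorem}

\begin{proof}
Write $p_N(\eta)$ for an expression of the form on the right of \eqref{main}, with constants that may change. Let $M(J)$ be the number of eigenvalues of $P_N$ in $J$. Call $x$ \emph{good, with value $a$}, if for every $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{good}
\P\left(\left|\frac{M(J)}{N|J|}-a\right|>\eps\right)\le p_N(|J|)\qquad\text{for all closed intervals }J\subset[x-\delta,x+\delta].
\end{equation}

Suppose first that $x$ is regular, or that the assumptions of Section \ref{irrsec} hold. By Propositions \ref{regular}, \ref{dichotomy} and \ref{stable}, there is a number $a$ such that, for each $\eps>0$,
\begin{equation}\label{Poisson}
\P(|\alpha(z)-\pi a|>\eps)\le p_N(\Im z)\qquad\text{for all $z$ close enough to }x.
\end{equation}
If $x$ is regular, then $\pi a=-\Im(e_1^*G_*e_1)$. Otherwise there is no positive solution, and $a=0$.

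We show that \eqref{Poisson} makes $x$ good. For $\Im w>0$, let $k_w(t)=-\pi^{-1}\Im(w-t)^{-1}$. Under the Cayley transform, the functions $(1+t^2)k_w(t)$ become multiples of the Poisson kernels of the disc. Their real span is therefore dense in $C(\R\cup\{\infty\};\R)$. So there are finite real combinations $f^\pm=\sum_lc_l^\pm k_{w_l}$ with $f^-\le\mathbf 1_{[-1,1]}\le f^+$ whose integrals $\sum_lc_l^\pm$ are as close to $2$ as we wish. For $J=[E-\eta,E+\eta]$, summing $f^\pm((\lambda-E)/\eta)$ over the eigenvalues $\lambda$ gives
\[
\frac1{2\pi}\sum_lc_l^-\alpha(E+\eta w_l)\le\frac{M(J)}{N|J|}\le\frac1{2\pi}\sum_lc_l^+\alpha(E+\eta w_l).
\]
Applying \eqref{Poisson} at these finitely many points proves \eqref{good}. In case (ii), every $x\in I$ is therefore good.

In case (i), write $P=q(P_0)$ and let $x\in I$. The real roots $y_l$ of $q(y)=x$ are simple, and each $y_l-P_0$ is irreducible. By what we have proved, $y_l$ is good for $P_0$, with some value $a_l$. For an interval $J$ near $x$, the set $q^{-1}(J)\cap\R$ is a disjoint union of intervals $J_l$ near $y_l$. The ratios $|J_l|/|J|$ tend to $1/|q'(y_l)|$ as $J$ approaches $x$. By the spectral mapping theorem, $x$ is good for $P$, with value $\sum_la_l/|q'(y_l)|$.

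Now let $N\to\infty$ in \eqref{good} with $J$ fixed. We get $|\mu_P(J)/|J|-a|\le\eps$ when the endpoints of $J$ are not atoms. By approximation, the same holds for all $J\subset(x-\delta,x+\delta)$. Hence $a$ is the derivative $\rho(x)$, and $|\rho(x')-\rho(x)|\le\eps$ at all good points $x'$ near $x$. The compactness of $I$ now gives \eqref{main}.

For the last assertion, apply \eqref{main} with widths $(1\pm\eps)\eta_N$ on a grid in $I$ of mesh $\eps\eta_N$. This grid has $O(N)$ points, so the probabilities of failure are summable in $N$. The Borel--Cantelli lemma and the monotonicity of $M(J)$ in $J$ complete the proof.
\end{proof}

\begin{corollary}\label{bulk}
Let $P$ be noncomposite, and let every atom of every $\mu_j$ have mass less than $\delta_P$. Then every $x\notin\Sigma_P$ with $\rho(x)>0$ is regular for the minimal linearization, and $\rho$ is real analytic near $x$.
\end{corollary}

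\begin{proof}
If there were no positive solution at $x$, Proposition \ref{dichotomy} and the preceding proof would give $\rho(x)=0$. So Proposition \ref{stable} applies. The Cauchy transform of $\mu_P$ is the $(1,1)$-entry of $G_{\mu_1}(\Omega_1(\beta(z)))$, and it therefore extends analytically through $x$.
\end{proof}

\begin{remark}
The condition $N\eta_N\to\infty$ cannot be dropped where $\rho(x)>0$. Indeed, $M_{\eta_N}(x)$ is an integer, so \eqref{LL} fails if $2N\eta_N\rho(x)$ is a fixed half-integer, however large.

Corollary \ref{bulk} is false for composite polynomials. Take $P=(X_1+X_2)^2$ and semicircular laws $\mu_1,\mu_2$ whose free convolution has support $[-1,3]$. Then $\rho$ is positive at $x=1$ but is not analytic there. At a regular point, conditions B and C and the implicit function theorem make $\rho$ analytic. So $x=1$ is not regular, although Theorem \ref{LLT}(i) covers it.
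\end{remark}

\subsubsection{Delocalization of Eigenvectors}

\begin{theorem}\label{Deloc}
Let $I$ be a compact interval, and write $P=q(P_0)$ as in Definition \ref{Sigma}. Assume one of the following:
\begin{enumerate}
\item[(i)] condition (i) of Theorem \ref{LLT} holds, and the density of $\mu_{P_0}$ is positive on $q^{-1}(I)\cap\R$ (for noncomposite $P$, this means that $\rho>0$ on $I$);
\item[(ii)] every point of $I$ is regular for some linearization of $P$.
\end{enumerate}
Then for every $D>0$ there is $C>0$ such that, for large $N$ and with probability at least $1-N^{-D}$, every unit eigenvector $u$ of $P_N$ with eigenvalue in $I$ satisfies
\[
\max_{1\le i\le N}|u(i)|^2\le C\,\frac{\log N}N.
\]
\end{theorem}

\begin{proof}
Assume (ii). By Proposition \ref{regular} and compactness, there are $B,c,C$ such that
\[
\P\big(|R_0(E+\ii\eta)_{ii}|>B\big)\le Ce^{-cN\eta}
\]
for all $E\in I$, all $i$ and all small $\eta$. Take $\eta=C_1\log N/N$ and a grid in $I$ of mesh $\eta$. If $C_1$ is large, then with probability at least $1-N^{-D}$ the bound $B$ holds for all grid points and all $i$. If $P_Nu=\lambda u$ with $\lambda\in I$, choose a grid point $E$ within $\eta$ of $\lambda$. The spectral theorem gives
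\[
\frac{|u(i)|^2}{2\eta}\le\frac{\eta\,|u(i)|^2}{(E-\lambda)^2+\eta^2}\le-\Im R_0(E+\ii\eta)_{ii}\le B.
\]

Assume (i). The set $q^{-1}(I)\cap\R$ is a finite union of compact intervals. By Corollary \ref{bulk}, all its points are regular for the minimal linearization of $P_0$, so the first case applies to $P_0$. An eigenvector of $P_N$ with eigenvalue in $I$ is an orthogonal sum of at most $\deg q$ eigenvectors of $P_0(A_1,\dots,A_m)$ with eigenvalues in this set. The Cauchy--Schwarz inequality gives the result.
\end{proof}

\begin{remark}
The order $\log N/N$ is attained. Let $D_1$ have a fixed number, greater than $1/\delta_P$, of distinct eigenvalues with asymptotically equal multiplicities. The law of $P_N$ is invariant under conjugation by unitaries that commute with $D_1$. A unit eigenvector has mass bounded below in one eigenspace of $D_1$. After an independent Haar rotation of that eigenspace, this component is uniform on a sphere of dimension proportional to $N$. Its largest squared coordinate is then at least $c\log N/N$ with probability tending to one.
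\end{remark}

\end{document}
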